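# Spectral and law-invariant risk measures: which statistics complete the risk quadrangle

Claude

*Autonomous unpublished manuscript*

**Abstract** Kouri showed that a suitably integrable spectral risk measure belongs to a risk quadrangle whose statistic is the average value-at-risk at the lowest confidence level in the support of its defining measure. We determine the other possibilities. To each finite, law-invariant, regular risk measure on $L^p$, $1\le p<\infty$, over a nonatomic space we attach a closed set of confidence levels, called its support. The average value-at-risk at level $\gamma$ is the statistic of a regular quadrangle with this risk measure if and only if $\gamma$ lies in the support. More generally, we characterize the L-statistics that occur, by convexity conditions on the gaps of the support and a closedness condition. For spectral risk measures we describe all law-invariant statistics, single-valued or not. In each case we decide whether the regret can be monotone, and we construct it.

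**Keywords** Risk quadrangle · Spectral risk measures · Average value-at-risk · L-statistics · Convex order · Regression

**Mathematics Subject Classification** 90C15 · 91G70 · 60E15 · 62J05

## 1 Introduction

In engineering design and portfolio selection, a regression model often supplies the random cost that is later passed to a risk measure. The risk quadrangle of Rockafellar and Uryasev [18] ties these two steps together. One convex regret measure $\mathcal V$ generates a risk measure and a statistic,

$$\mathcal R(X)=\inf_{t\in\mathbb R}\{t+\mathcal V(X-t)\},\qquad \mathcal S(X)=\operatorname*{argmin}_{t\in\mathbb R}\{t+\mathcal V(X-t)\}.\tag{1}$$

For models with a free intercept, regression with the error $\mathcal V-\mathbb E$ depends on $\mathcal V$ only through the pair $(\mathcal R,\mathcal S)$ [19]. We ask which pairs occur, with particular attention to the spectral risk measures [1]

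$$\mathcal R_\mu(X)=\int_{[0,1)}\mathrm{AVaR}_\beta(X)\,\mathrm d\mu(\beta).\tag{2}$$

Here $\mu$ is a probability measure and AVaR is the average value-at-risk, or superquantile.

The closest earlier result is due to Kouri [11, Th. 2], who extended the superquantile quadrangle of [15,17] by means of the regret

$$\mathcal V_\nu(X)=\int_{[0,1)}(\mathrm{AVaR}_\beta(X))_+\,\mathrm d\nu(\beta).\tag{3}$$

He assumes that $\nu$ has finite mass greater than one, is not concentrated at zero, and integrates $(1-\beta)^{-1/p}$. The risk is then $\mathcal R_\mu$, where $\mu$ is the uppermost unit of mass of $\nu$. The statistic is an interval $[\mathrm{AVaR}_{\gamma_0},\mathrm{AVaR}_{\gamma_1}]$ with $\gamma_0\le\gamma_1=\min\operatorname{supp}\mu$. This construction therefore pairs $\mathrm{AVaR}_\gamma$ only with spectral risk measures that ignore all outcomes below the $\gamma$-quantile.

We replace this construction by a classification. Throughout, $\mathcal R$ is finite, regular and law invariant, and $\mathcal S$ is law invariant. Our contributions are the following.

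(i) We define the *support* $\Sigma\subseteq[0,1)$ of $\mathcal R$. For $\mathcal R_\mu$ it agrees with $\operatorname{supp}\mu$ on $(0,1)$. The interval $[\mathrm{AVaR}_{\gamma_0},\mathrm{AVaR}_{\gamma_1}]$ is a statistic for $\mathcal R$ if and only if $\gamma_1\in\Sigma$ (Corollary 1).

(ii) We give a necessary and sufficient condition for an arbitrary L-statistic to be a statistic for $\mathcal R$ (Theorem 1). It involves only $\Sigma$ and the kernels of the statistic when these vanish at least linearly at the endpoints. For spectral $\mathcal R$ it is explicit for all kernels.

(iii) For spectral $\mathcal R$ we describe all statistics (Theorem 2). The single-valued ones are necessarily L-functionals, and we list them.

Each result also has a version in which the regret is required to be monotone, as (3) is.

Many individual pairs are known. They include the quantile and mixed-quantile quadrangles [7,18], the CVaR-norm quadrangle [13] and the piecewise linear mean quadrangle [14]; see [8] for a recent overview. It is also known that every regular risk measure can be paired with the mean, using the regret $\mathcal R+|\mathbb E[\cdot]|$ [16,18]. Our regret combines that device with the idea of a monotone hull [4], taken here in the convex order. We also use standard arguments for law-invariant convex functionals [3,5], the sweeping of measures from one-dimensional potential theory [2], and the link between comonotonic additivity and Choquet integrals [20,22].

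Sections 2 and 3 fix the notation and introduce the support. Section 4 proves the classification. Section 5 gives explicit regret measures and discusses quadrature and regression.

## 2 Notation and terminology

Let $(\Omega,\mathcal F,\mathbb P)$ be nonatomic, let $\mathcal X=L^p(\Omega,\mathcal F,\mathbb P)$ with $1\le p<\infty$, and fix a random variable $U$ that is uniform on $(0,1)$. We write $X\sim Y$ for equality in law, $F_X$ for the distribution function and $q_X$ for the left-continuous quantile function. Set

$$X^*:=q_X(U),\qquad I_u:=\mathbb 1_{\{U>u\}},\qquad L_X(\beta):=\int_\beta^1q_X(s)\,\mathrm ds .$$

Thus $L_X(\beta)=(1-\beta)\mathrm{AVaR}_\beta(X)$ for $\beta<1$. The function $L_X$ is continuous and concave on $[0,1]$, with $L_X(0)=\mathbb E[X]$ and $L_X(1)=0$. For $\lambda\in[0,1]$,

$$L_{\lambda X+(1-\lambda)Y}\le\lambda L_X+(1-\lambda)L_Y=L_{\lambda X^*+(1-\lambda)Y^*}.$$

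Let $m_X=-L_X''$ be the measure on $(0,1)$ with $m_X([a,b))=q_X(b)-q_X(a)$. It depends linearly on $q_X$, and it is the image under $F_X$ of Lebesgue measure on $\{0<F_X<1\}$. For $Q$ in the dual space of $\mathcal X$, Hoeffding's covariance formula reads

$$\int_0^1q_Qq_X\,\mathrm ds=\mathbb E[Q]\,\mathbb E[X]+\int w_Q\,\mathrm dm_X,\qquad w_Q(u):=L_Q(u)-(1-u)\mathbb E[Q].\tag{4}$$

The function $w_Q$ is continuous, concave and nonnegative, and it vanishes at $0$ and $1$. The choice $Q=I_\beta$ gives

$$L_X(\beta)=(1-\beta)\mathbb E[X]+\int G(\beta,u)\,\mathrm dm_X(u),\qquad G(\beta,u):=\min\{\beta,u\}-\beta u.\tag{5}$$

We treat two settings at once.

- In the *general setting*, $X\preceq Y$ means that $L_X\le L_Y$ and $\mathbb E[X]=\mathbb E[Y]$. This is the convex order.
- In the *monotone setting*, $X\preceq Y$ means only that $L_X\le L_Y$. This is the increasing convex order. In this setting, risk and regret measures are required to be nondecreasing.

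A statement that names neither setting holds in both.

## 3 Risk measures

The following assumption is in force for the rest of the paper.

**Assumption 1** The functional $\mathcal R:\mathcal X\to\mathbb R$ is law invariant, convex and continuous. It satisfies $\mathcal R(0)=0$, $\mathcal R(X+c)=\mathcal R(X)+c$ for $c\in\mathbb R$, and $\mathcal R(X)>\mathbb E[X]$ for nonconstant $X$. In the monotone setting it is also nondecreasing.

We call $\mathcal R$ *spectral* if $\mathcal R=\mathcal R_\mu$, where $\mu\ne\delta_0$ and (2) is finite on $\mathcal X$. No further integrability is needed. A finite coherent risk measure is continuous [21, Prop. 6.6], and (5) gives

$$\mathcal R_\mu(X)=\mathbb E[X]+\int w\,\mathrm dm_X,\qquad w(u):=\int\frac{G(\beta,u)}{1-\beta}\,\mathrm d\mu(\beta).\tag{6}$$

The function $w$ is continuous, concave and positive on $(0,1)$. Hence Assumption 1 holds in both settings, and $u(1-u)\le Cw(u)$ for some $C$.

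The first lemma is standard (cf. [3]).

**Lemma 1** *Let $\mathcal W:\mathcal X\to(-\infty,\infty]$ be closed and convex, and nondecreasing in the monotone setting. If $X\preceq Y$ and $\mathcal W(Y')\le c$ for all $Y'\sim Y$, then $\mathcal W(X)\le c$. In particular, $X\preceq Y$ implies $\mathcal R(X)\le\mathcal R(Y)$.*

*Proof* Otherwise some $Q$ in the dual space strictly separates $X$ from $\{\mathcal W\le c\}$, and $Q\ge0$ in the monotone setting. For bounded $Q$ we have

$$\int_0^1q_Qq_X\,\mathrm ds=q_Q(0+)L_X(0)+\int L_X\,\mathrm dm_Q .$$

Therefore $\int q_Qq_X\le\int q_Qq_Y$, and truncation extends this inequality to unbounded $Q$. Since the space is nonatomic, $Q=q_Q(U')$ for some uniform $U'$ [6, App. A.3]. With $Y'=q_Y(U')$, the Hardy–Littlewood inequality gives $\mathbb E[QX]\le\int q_Qq_X\le\mathbb E[QY']$. This contradicts the separation. □

**Definition 1** The *support* $\Sigma$ of $\mathcal R$ is the set of $\gamma\in[0,1)$ for which

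$$X\preceq Y\ \text{ and }\ \mathcal R(X)=\mathcal R(Y)\quad\Longrightarrow\quad \mathrm{AVaR}_\gamma(X)=\mathrm{AVaR}_\gamma(Y).$$

The *gaps* are the connected components of $(0,1)\setminus\Sigma$.

The complement of $\Sigma$ is a union of sets $\{L_X<L_Y\}$, so $\Sigma$ is closed in $[0,1)$. In the general setting we always have $0\in\Sigma$.

Membership in $\Sigma$ can be tested on a single family of perturbations. Given $X\in\mathcal X$, $\gamma\in(0,1)$ and $\delta>0$, choose $t_1<t_2$ with

$$\int_0^\gamma(q_X-t_1)_+\,\mathrm ds=\delta=\int_\gamma^1(t_2-q_X)_+\,\mathrm ds,$$

and set

$$T_{\gamma,\delta}X:=\min\{X^*,t_1\}\,\mathbb 1_{\{U\le\gamma\}}+\max\{X^*,t_2\}\,\mathbb 1_{\{U>\gamma\}} .$$

This is a nondecreasing function of $U$ with a jump of size $t_2-t_1$ at $\gamma$. In the monotone setting we also allow $\gamma=0$, in which case $t_1$ is not needed and $T_{0,\delta}X=\max\{X^*,t_2\}$.

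**Lemma 2** *Let $Z=T_{\gamma,\delta}X$. Then $X\preceq Z$ and $L_Z(\gamma)=L_X(\gamma)+\delta$. Moreover, $Z\preceq Y$ whenever $X\preceq Y$ and $L_Y(\gamma)\ge L_X(\gamma)+\delta$. Consequently, $\gamma\in\Sigma$ if and only if $\mathcal R(T_{\gamma,\delta}X)>\mathcal R(X)$ for all $X$ and all $\delta>0$.*

*Proof* The difference $L_Z(\beta)-L_X(\beta)$ equals $\int_\beta^1(t_2-q_X)_+$ for $\beta\ge\gamma$ and $\int_0^\beta(q_X-t_1)_+$ for $\beta<\gamma$. This proves the first claims.

If $\gamma>0$, there are $a<\gamma<b$ such that $L_Z=L_X$ on $[0,a]\cup[b,1]$ and $L_Z$ is affine on $[a,\gamma]$ and on $[\gamma,b]$. The concave function $L_Y$ dominates $L_Z$ at $a$, $\gamma$ and $b$, and therefore everywhere. If $\gamma=0$, the same argument applies with the pieces $[0,b]$ and $[b,1]$. The last claim now follows from Lemma 1. □

In particular, for nondecreasing $\mathcal R$ the set $\Sigma\cap(0,1)$ is the same in both settings.

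**Proposition 1**

1. *The support of $\mathcal R_\mu$ is $\operatorname{supp}\mu$ in the monotone setting and $\operatorname{supp}\mu\cup\{0\}$ in the general setting. Here $\operatorname{supp}\mu$ is taken in $[0,1)$.*
2. *In the general setting, $\mathbb E[X]+c\|X-\mathbb E[X]\|_r$ with $c>0$ and $1<r\le p$ has support $[0,1)$.*
3. *In the general setting, $\mathbb E[X]+c\|(X-\mathbb E[X])_+\|_r$ with $c>0$ and $1\le r\le p$ has support $\{0\}$.*

*Proof* 1. If $X\preceq Y$, then $L_Y-L_X$ is continuous and nonnegative. Thus $\mathcal R_\mu(X)=\mathcal R_\mu(Y)$ if and only if $L_X=L_Y$ on $\operatorname{supp}\mu$. To exclude a level $\gamma>0$ outside $\operatorname{supp}\mu$, take $X=(I_{\gamma-\varepsilon}+I_{\gamma+\varepsilon})/2$ and $Y=I_\gamma$ with $\varepsilon$ small. To exclude $0\notin\operatorname{supp}\mu$ in the monotone setting, take $X=I_\varepsilon$ and $Y=1$.

2. Suppose $X\preceq Y$ have equal risk. Then $(X^*+Y^*)/2$ lies between them and has the same risk. Strict convexity of the norm gives $X^*=Y^*$.

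3. Let $0<\gamma<u<1$. For small $\delta$, the map $T_{\gamma,\delta}$ changes only values of $I_u$ below the mean and keeps them below it. The risk is therefore unchanged. □

## 4 The risk quadrangle

A *regular regret* is a closed convex functional $\mathcal V:\mathcal X\to(-\infty,\infty]$ with $\mathcal V(0)=0$ and $\mathcal V(X)>\mathbb E[X]$ for $X\neq0$. As in [11,18], we also require that $\mathcal V(X_n)-\mathbb E[X_n]\to0$ imply $\mathbb E[X_n]\to0$.

From now on, $\mathcal S$ denotes a law-invariant map from $\mathcal X$ to subsets of $\mathbb R$. We call $\mathcal S$ *attainable* if (1) holds for some regular regret, which must be nondecreasing in the monotone setting. We do not require this regret to be finite or law invariant.

### 4.1 From a statistic to a regret

We will work with four properties.

(S1) $\mathcal S(X)\ne\emptyset$, $\mathcal S(X+c)=\mathcal S(X)+c$ for $c\in\mathbb R$, and $\mathcal S(0)=\{0\}$.

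(S2) $\lambda\mathcal S(X)+(1-\lambda)\mathcal S(Y)\subseteq\mathcal S(\lambda X^*+(1-\lambda)Y^*)$ for $\lambda\in[0,1]$.

(S3) If $X\preceq Y$ and $L_X=L_Y$ on $\Sigma$, then $\mathcal S(Y)\subseteq\mathcal S(X)$.

(S4) If $X_n,X\in\mathcal X$, $X_n\to X$ in $L^1$, $\mathcal R(X_n)\to\mathcal R(X)$ and $\mathcal S(X_n)\ni t_n\to t\in\mathbb R$, then $t\in\mathcal S(X)$.

**Proposition 2** *An attainable $\mathcal S$ satisfies (S1), (S4) and*

$$X\preceq Y\ \text{ and }\ \mathcal R(X)=\mathcal R(Y)\quad\Longrightarrow\quad\mathcal S(Y)\subseteq\mathcal S(X).\tag{7}$$

*If $\mathcal R$ is spectral, then $\mathcal S$ also satisfies (S2) and (S3).*

*Proof* Let $\mathcal V$ be the regret and put $\mathcal E=\mathcal V-\mathbb E\ge0$. By (1),

$$t\in\mathcal S(X)\iff\mathcal V(X-t)\le\mathcal R(X)-t.\tag{8}$$

In (S1), only nonemptiness needs an argument. Suppose $\mathcal E(X-t_n)$ is bounded while $|t_n|\to\infty$. Convexity gives $\mathcal E((X-t_n)/|t_n|)\to0$, and closedness then gives $\mathcal E(1)\le0$ or $\mathcal E(-1)\le0$. This is impossible. Hence the proper closed function $t\mapsto\mathcal E(X-t)$ has compact sublevel sets and attains its minimum.

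If $t\in\mathcal S(Y)$, then $\mathcal V(Y'-t)\le\mathcal R(Y)-t$ for every $Y'\sim Y$. By Lemma 1,

$$X\preceq Y\ \text{ and }\ t\in\mathcal S(Y)\quad\Longrightarrow\quad\mathcal V(X-t)\le\mathcal R(Y)-t.\tag{9}$$

Together with (8), this gives (7).

For (S4) we use conditioning, as in [5]. Let $\mathcal G\subseteq\mathcal F$ be a finite $\sigma$-algebra. Since $\mathbb E[X_n|\mathcal G]\preceq X_n$, (9) gives

$$\mathcal V(\mathbb E[X_n|\mathcal G]-t_n)\le\mathcal R(X_n)-t_n .$$

These conditional expectations converge in $\mathcal X$, so $\mathcal V(\mathbb E[X|\mathcal G]-t)\le\mathcal R(X)-t$. Now choose $\mathcal G_j$ with $\mathbb E[X|\mathcal G_j]\to X$ in $\mathcal X$, and use closedness and (8).

Finally, let $\mathcal R$ be spectral. It is affine on the segment from $X^*$ to $Y^*$, so (S2) follows from (8) and the convexity of $\mathcal V$. If $L_X=L_Y$ on $\Sigma\supseteq\operatorname{supp}\mu$, then $\mathcal R(X)=\mathcal R(Y)$. Thus (S3) follows from (7). □

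**Lemma 3** *Let (S1), (S2) and (S4) hold. Let $\rho(X)=\|X-\mathbb E[X]\|_p$, or let $\mathcal R$ be spectral and $\rho(X)=\int w\,\mathrm dm_X$. Then there is a constant $C$ such that*

$$|t-\mathbb E[X]|\le1+C\rho(X)\qquad\text{for all }X\in\mathcal X,\ t\in\mathcal S(X).$$

*Proof* Otherwise there are centered $X_n$ and $t_n\in\mathcal S(X_n)$ with $|t_n|>1+n\rho(X_n)$. Put $Z_n=X_n^*/|t_n|$. Then $\rho(Z_n)\to0$, and (S2) with $Y=0$ gives $t_n/|t_n|\in\mathcal S(Z_n)$.

For either choice of $\rho$ we have $\mathcal R(Z_n)\to0$ and $Z_n\to0$ in $L^1$. In the spectral case the latter follows from (5), because

$$\mathbb E|Z_n|=2\max L_{Z_n}\le2\int u(1-u)\,\mathrm dm_{Z_n}(u)$$

and $u(1-u)$ is dominated by a multiple of $w$. By (S4), $\mathcal S(0)$ contains $1$ or $-1$, contrary to (S1). □

The next proposition supplies the regret. The difficulty is that nearly optimal sequences in (10) need not converge, even in $L^1$. We overcome it by trimming them without changing their values on $\Sigma$.

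**Proposition 3** *If (S1)–(S4) hold, then $\mathcal S$ is attainable with the regret*

$$\mathcal V(X):=\inf\{\mathcal R(Y)+\operatorname{dist}(0,\mathcal S(Y)):Y\in\mathcal X,\ X\preceq Y\}.\tag{10}$$

*This regret is finite, continuous and law invariant. It is positively homogeneous if $\mathcal R$ and $\mathcal S$ are.*

*Proof* By construction, $\mathcal V$ is law invariant and nondecreasing for $\preceq$, and it inherits positive homogeneity. By Lemma 1,

$$\mathcal R\le\mathcal V\le\mathcal R+\operatorname{dist}(0,\mathcal S(\cdot)).$$

If $X_i\preceq Y_i$ for $i=1,2$, then $\lambda X_1+(1-\lambda)X_2\preceq\lambda Y_1^*+(1-\lambda)Y_2^*$. Hence (S2) and the convexity of $\mathcal R$ make $\mathcal V$ convex. By Lemma 3, $\mathcal V$ is locally bounded above, so it is continuous. Moreover,

$$t+\mathcal V(X-t)=\inf\{\mathcal R(Y)+\operatorname{dist}(t,\mathcal S(Y)):X\preceq Y\}\ge\mathcal R(X),$$

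with equality when $t\in\mathcal S(X)$.

Conversely, suppose that equality holds. Then there are $Y_n\succeq X$ and $t_n\in\mathcal S(Y_n)$ with $\mathcal R(Y_n)\to\mathcal R(X)$ and $t_n\to t$. We must show that $t\in\mathcal S(X)$. After a translation, assume $\mathbb E[X]=0$, so that $L_{Y_n}\ge L_X\ge0$. Put

$$\Delta_n=L_{Y_n}-L_X,\qquad\delta_n=\sup_\Sigma\Delta_n,$$

with $\delta_n=0$ if $\Sigma$ is empty.

*Step 1: $\delta_n\to0$.* Fix $\gamma\in\Sigma$. If $\Delta_n(\gamma)\ge\delta>0$, then Lemmas 1 and 2 give $\mathcal R(Y_n)\ge\mathcal R(T_{\gamma,\delta}X)>\mathcal R(X)$. This can happen for only finitely many $n$, so $\Delta_n(\gamma)\to0$.

Suppose the convergence is not uniform on $\Sigma$. Along a subsequence there are then $\delta>0$ and $\beta_n\in\Sigma\setminus\{0\}$ with $\Delta_n(\beta_n)\ge\delta$ and $\beta_n\to\bar\beta\in[0,1]$. Since $L_{Y_n}$ is nonnegative and concave, every $\beta\in(0,1)$ satisfies

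$$L_{Y_n}(\beta)\ge L_{Y_n}(\beta_n)\min\Big\{\frac{\beta}{\beta_n},\frac{1-\beta}{1-\beta_n}\Big\}.$$

With the convention $x/0=\infty$ for $x>0$, it follows along the subsequence that

$$\liminf_n\Delta_n(\beta)\ge(L_X(\bar\beta)+\delta)\min\Big\{\frac{\beta}{\bar\beta},\frac{1-\beta}{1-\bar\beta}\Big\}-L_X(\beta).$$

The right side tends to $\delta$ as $\beta\to\bar\beta$ within $(0,1)$. It is therefore positive at $\beta=\beta_N$ for large $N$. This contradicts $\Delta_n(\beta_N)\to0$.

*Step 2: trimming.* The function

$$M_n=\min\{L_{Y_n},\,L_X+\delta_n\}$$

is continuous and concave, and $M_n(1)=0$. At almost every point, $-M_n'$ equals either $q_{Y_n}$ or $q_X$. Thus $Z_n:=-M_n'(U)$ belongs to $\mathcal X$ and $L_{Z_n}=M_n$.

We have $X\preceq Z_n\preceq Y_n$, and hence $\mathcal R(Z_n)\to\mathcal R(X)$. Also $L_{Z_n}=L_{Y_n}$ on $\Sigma$, so (S3) gives $t_n\in\mathcal S(Z_n)$.

*Step 3: convergence.* By Step 1, $M_n\to L_X$ uniformly. Concavity implies $q_{Z_n}\to q_X$ almost everywhere. Furthermore,

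$$\mathbb E|Z_n|=2\max M_n-M_n(0)\longrightarrow2\max L_X-L_X(0)=\mathbb E|X|.$$

Scheffé's lemma yields $Z_n\to X^*$ in $L^1$, and (S4) gives $t\in\mathcal S(X)$. This proves (1).

It remains to check regularity. For nonconstant $X$ we have $\mathcal V(X)\ge\mathcal R(X)>\mathbb E[X]$. Since $\mathcal S(c)=\{c\}$, the convex function $\phi(c)=\mathcal V(c)-c$ vanishes at zero and is positive elsewhere. Finally, $\mathbb E[X]\preceq X$ gives $\mathcal V(X)-\mathbb E[X]\ge\phi(\mathbb E[X])$, which implies the limit condition. □

### 4.2 L-statistics

A *kernel* is a Borel function $k:[0,1]\to\mathbb R$ with $k(0)=k(1)=0$ that is $m_X$-integrable for every $X\in\mathcal X$. Its *L-functional* is the signed Choquet integral

$$\Lambda_k(X):=\mathbb E[X]+\int k\,\mathrm dm_X=\mathbb E[X]+\int_{\mathbb R}k(F_X(x))\,\mathrm dx .$$

In particular, $\Lambda_k(I_u)=1-u+k(u)$. An *L-statistic* is a map $\mathcal S=[\Lambda_{k^-},\Lambda_{k^+}]$ with kernels $k^-\le k^+$. Every L-statistic satisfies (S1) and (S2). The next two lemmas deal with (S4) and (S3).

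**Lemma 4**

1. *If an L-statistic satisfies (S4), then $k^+$ is upper semicontinuous and $k^-$ is lower semicontinuous on $[0,1]$. Moreover, $|k^\pm(u)|\le C\rho(I_u)$ for each $\rho$ allowed in Lemma 3.*
2. *Let $v(u)=u(1-u)$, or let $\mathcal R$ be spectral and $v=w$. Let $k$ be upper semicontinuous with $|k|\le Cv$. If $X_n,X\in\mathcal X$, $X_n\to X$ in $L^1$ and $\mathcal R(X_n)\to\mathcal R(X)$, then $\limsup_n\Lambda_k(X_n)\le\Lambda_k(X)$.*

*Proof* 1. Apply Lemma 3 to $\lambda I_u$ and let $\lambda\to\infty$. This gives the bound, so $k^\pm$ are bounded. If $u_n\to u$, then $I_{u_n}\to I_u$ in $\mathcal X$. By (S4), all cluster points of $k^\pm(u_n)$ lie in $[k^-(u),k^+(u)]$.

2. The quantile functions converge in $L^1(0,1)$, so $m_{X_n}\to m_X$ vaguely on $(0,1)$. We also have $\int v\,\mathrm dm_{X_n}\to\int v\,\mathrm dm_X$. For $v=w$ this follows from (6). For $v(u)=u(1-u)$ it follows from (4) with $Q=2U$. Hence the finite measures $v\,m_{X_n}$ converge weakly to $v\,m_X$ on $(0,1)$. Apply the portmanteau theorem to the bounded upper semicontinuous function $k/v$. □

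**Definition 2** A kernel $k$ is an *upper kernel* if it is convex on the closure of each gap and, in case $0\notin\Sigma$, satisfies $k(u)\ge u$ for all small $u>0$. It is a *lower kernel* if it is concave on the closure of each gap and, in case $0\notin\Sigma$, satisfies $k(u)\le u$ for all small $u>0$.

The conditions near zero arise only in the monotone setting.

**Lemma 5** *Suppose $X\preceq Y$ and $L_X=L_Y$ on $\Sigma$. Then $\Lambda_k(Y)\le\Lambda_k(X)$ for every upper kernel $k$, and $\Lambda_k(Y)\ge\Lambda_k(X)$ for every lower kernel $k$.*

*Proof* Assume first that $\mathbb E[X]=\mathbb E[Y]$, so that $L_X=L_Y$ on the compact set $K=\Sigma\cup\{0,1\}$. For a function $f$ on $[0,1]$, let $f^\circ$ agree with $f$ on $K$ and be affine on the closure of each gap. Averaging $q_X$ over each gap produces the quantile function of some $X^\circ\in\mathcal X$ with $L_{X^\circ}=(L_X)^\circ$. Note that $X^\circ\sim Y^\circ$. We claim that

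$$\int k\,\mathrm dm_{X^\circ}=\int k^\circ\,\mathrm dm_X\qquad\text{for every kernel }k.\tag{11}$$

To see this, define a measure $\tilde m$ on $K\cap(0,1)$ by $\int f\,\mathrm d\tilde m=\int f^\circ\,\mathrm dm_X$, for Borel $f\ge0$ vanishing at $0$ and $1$. Let

$$P(\beta)=\int G(\beta,u)\,\mathrm d\tilde m(u).$$

For $\beta\in K$ we have $G(\beta,\cdot)^\circ=G(\beta,\cdot)$, so $P(\beta)=L_X(\beta)-(1-\beta)\mathbb E[X]$ by (5). Since $\tilde m$ is carried by $K$, the function $P$ is affine on the closure of each gap. Therefore $P(\beta)=L_{X^\circ}(\beta)-(1-\beta)\mathbb E[X]$ everywhere, and $\tilde m=-P''=m_{X^\circ}$. Applying this to the positive and negative parts of $k$ proves (11).

Now let $k$ be convex on the closure of each gap, and put $j=k^\circ-k$. This function is nonnegative, concave on each closed gap and zero on $K$. By (11),

$$\Lambda_k(X)=\Lambda_k(X^\circ)-\int j\,\mathrm dm_X,$$

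and likewise for $Y$. It thus suffices to prove $\int_a^bj\,\mathrm dm_X\le\int_a^bj\,\mathrm dm_Y$ for each gap $(a,b)$.

For $\beta\in(a,b)$, the function $g_\beta=G(\beta,\cdot)-G(\beta,\cdot)^\circ$ is a tent on $[a,b]$ with its peak at $\beta$. By (5) and (11),

$$\int g_\beta\,\mathrm dm_X=L_X(\beta)-L_{X^\circ}(\beta)\le L_Y(\beta)-L_{Y^\circ}(\beta)=\int g_\beta\,\mathrm dm_Y .$$

The piecewise linear interpolants of $j$ on the dyadic partitions of $[a,b]$ are nonnegative combinations of such tents, and they increase to $j$. Monotone convergence gives the required inequality. For a lower kernel, apply this argument to $-k$.

Next assume that $\delta:=\mathbb E[Y]-\mathbb E[X]>0$. Then we are in the monotone setting, $0\notin\Sigma$, and there is a gap $(0,b)$. Put $Z=T_{0,\delta}X=\max\{X^*,t_2\}$. By Lemma 2, $X\preceq Z\preceq Y$ and $\mathbb E[Z]=\mathbb E[Y]$. The first part of the proof therefore applies to $Z$ and $Y$, and it remains to compare $X$ with $Z$.

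Since $L_Z(b)=L_X(b)$, we have $F_X(x)\le b$ for $x<t_2$. Moreover,

$$\Lambda_k(Z)-\Lambda_k(X)=\int_{-\infty}^{t_2}\big(F_X(x)-k(F_X(x))\big)\,\mathrm dx .$$

For an upper kernel, convexity and $k(0)=0$ extend the inequality $k(u)\ge u$ to all of $[0,b]$, so this integral is nonpositive. For a lower kernel it is nonnegative by the same reasoning. □

We can now state the first main result.

**Theorem 1** *Let Assumption 1 hold. An L-statistic $[\Lambda_{k^-},\Lambda_{k^+}]$ is attainable if and only if $k^+$ is an upper kernel, $k^-$ is a lower kernel, and (S4) holds. It is then attained by the regret (10). Moreover:*

1. *If $|k^\pm(u)|\le Cu(1-u)$ for some $C$, then (S4) holds if and only if $k^+$ is upper semicontinuous and $k^-$ is lower semicontinuous.*
2. *If $\mathcal R$ is spectral, then (S4) holds if and only if these semicontinuity properties hold and $|k^\pm|\le Cw$ for some $C$.*

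*Proof* Items 1 and 2 follow from Lemma 4, whose second part we apply to $k^+$ and $-k^-$. Sufficiency follows from Lemma 5 and Proposition 3.

For necessity, let the statistic $\mathcal S$ be attainable. Proposition 2 gives (S4) and (7), and Lemma 4 gives the semicontinuity of $k^\pm$.

Let $\gamma$ lie in a gap. By Lemma 2 there are $X$ and $\delta>0$ such that $Z=T_{\gamma,\delta}X$ has the same risk as $X$. Choose a neighborhood of $\gamma$ in $(0,1)$ on which $L_Z-L_X\ge\delta/2$. Take $u_1<\gamma<u_2$ in this neighborhood, write $\gamma=\lambda u_1+(1-\lambda)u_2$, and set

$$Z'=Z+\varepsilon\big(\lambda I_{u_1}+(1-\lambda)I_{u_2}-I_\gamma\big),\qquad0<\varepsilon\le\min\{m_Z(\{\gamma\}),\delta/2\}.$$

Then $Z'$ is a nondecreasing function of $U$. The difference $L_Z-L_{Z'}$ takes values in $[0,\varepsilon]$ and vanishes outside $(u_1,u_2)$. Thus $X\preceq Z'\preceq Z$, so $\mathcal R(Z')=\mathcal R(Z)$, and (7) gives $\mathcal S(Z)\subseteq\mathcal S(Z')$. Comparing the endpoints of these intervals yields

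$$k^+(\gamma)\le\lambda k^+(u_1)+(1-\lambda)k^+(u_2),\tag{12}$$

together with the reverse inequality for $k^-$.

This local inequality implies convexity on the closed gap. Indeed, suppose $k^+$ exceeds one of its chords there. The difference between $k^+$ and the chord is upper semicontinuous, so it has a largest maximizer. That point lies in the open gap and violates (12). In the same way, $k^-$ is concave on the closed gap.

Finally, suppose $0\notin\Sigma$. Then there are $X\preceq Y$ with equal risk and $L_X(0)<L_Y(0)$. Put $Y'=Y^*-\varepsilon(1-I_u)$, so that $L_{Y'}(\beta)=L_Y(\beta)-\varepsilon(u-\beta)_+$. For all sufficiently small $u>0$ and $\varepsilon>0$ we have $X\preceq Y'\preceq Y$, and hence $\mathcal S(Y)\subseteq\mathcal S(Y')$. Since

$$\Lambda_k(Y')-\Lambda_k(Y)=\varepsilon(k(u)-u),$$

this means that $k^-(u)\le u\le k^+(u)$. □

**Corollary 1** *Let Assumption 1 hold.*

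1. *For $0\le\gamma_0\le\gamma_1<1$, the statistic $[\mathrm{AVaR}_{\gamma_0},\mathrm{AVaR}_{\gamma_1}]$ is attainable if and only if $\gamma_1\in\Sigma$.*
2. *For $0<\gamma<1$, the quantile interval $[q_X(\gamma),q_X(\gamma+)]$ is attainable if and only if $\gamma\in\Sigma$.*
3. *For $0<\gamma_0<\gamma_1<1$, the trimmed mean $(\gamma_1-\gamma_0)^{-1}\int_{\gamma_0}^{\gamma_1}q_X\,\mathrm ds$ is attainable if and only if $\gamma_0,\gamma_1\in\Sigma$.*

*Proof* The kernel of $\mathrm{AVaR}_\gamma$ is $G(\gamma,\cdot)/(1-\gamma)$. It is concave and at most $u$, so it is always a lower kernel. For $\gamma>0$ it equals $u$ on $[0,\gamma]$ and has a single kink, at $\gamma$. For $\gamma=0$ it vanishes. In either case it is an upper kernel exactly when $\gamma\in\Sigma$.

The quantile interval has kernels $k^-(u)=u-\mathbb 1_{\{u\ge\gamma\}}$ and $k^+(u)=u-\mathbb 1_{\{u>\gamma\}}$. The trimmed mean has the kernel $(G(\gamma_0,\cdot)-G(\gamma_1,\cdot))/(\gamma_1-\gamma_0)$, which equals $u$ near zero and has kinks at $\gamma_0$ and $\gamma_1$. All of these kernels satisfy the bound and the semicontinuity conditions in Theorem 1.1. □

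**Remark 1** The pairs in [11, Th. 2] are the case $\mathcal R=\mathcal R_\mu$ and $\gamma_1=\min\operatorname{supp}\mu$ of Corollary 1.1. The corollary shows that every other point of $\operatorname{supp}\mu$ works too, with a monotone regret, and that no positive level outside $\operatorname{supp}\mu$ works with any regular regret.

It also applies beyond spectral risk measures. By Proposition 1, on $L^2$ every superquantile and every quantile interval is the statistic of a regular error whose deviation is the standard deviation. For a mean–upper-semideviation risk measure, in contrast, the only gap is $(0,1)$. Theorem 1 then forces $k^+\le0\le k^-$, so the mean is the only attainable L-statistic.

### 4.3 All statistics of a spectral risk measure

For spectral risk measures, no assumption on the form of the statistic is needed.

**Theorem 2** *Let $\mathcal R=\mathcal R_\mu$ be spectral and let $\mathcal S$ be law invariant. The following are equivalent:*

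*(a) $\mathcal S$ is attainable.*

*(b) $\mathcal S$ satisfies (S1)–(S4).*

*(c) $\mathcal S$ has nonempty values, $\mathcal S(0)=\{0\}$, and*

$$\mathcal S(X)=\Big\{t\in\mathbb R:\ \sup_{(k,r)\in\mathcal K^-}(\Lambda_k(X)-r)\le t\le\inf_{(k,r)\in\mathcal K^+}(\Lambda_k(X)+r)\Big\}.\tag{13}$$

*Here $\mathcal K^\pm$ are families of pairs $(k,r)$ in which $r\ge0$, $k$ is continuous, and $|k|\le C_kw$ for some constant $C_k$. The kernels in $\mathcal K^+$ are upper kernels, and those in $\mathcal K^-$ are lower kernels.*

*If $\mathcal S$ is single-valued, these conditions hold if and only if $\mathcal S=\Lambda_k$, where $k$ is continuous, $k$ is affine on each component of $(0,1)\setminus\operatorname{supp}\mu$, and $|k|\le Cw$ for some $C$. In the monotone setting with $0\notin\operatorname{supp}\mu$, one must add that $k(u)=u$ near zero.*

*Proof* Propositions 2 and 3 show that (a) and (b) are equivalent. If (c) holds, then (S1) and (S2) are immediate, (S3) follows from Lemma 5, and (S4) follows from Lemma 4.2 applied to $\pm k$.

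Assume (b), and let $\mathcal V$ be the regret (10). It is continuous, convex and law invariant. Convex duality and the rearrangement argument of Lemma 1 therefore give

$$\mathcal V(X)=\sup_Q\Big\{\int_0^1q_Qq_X\,\mathrm ds-\mathcal V^*(Q)\Big\},$$

where $\mathcal V^*\ge0$ is the convex conjugate and $Q$ ranges over its domain. Write $e=\mathbb E[Q]$. By (4), (6) and (8), we have $t\in\mathcal S(X)$ if and only if

$$(1-e)(t-\mathbb E[X])\le\int(w-w_Q)\,\mathrm dm_X+\mathcal V^*(Q)\qquad\text{for all such }Q.\tag{14}$$

For $e=1$ this inequality does not involve $t$, and it holds because $\mathcal S(X)\ne\emptyset$. For $e\ne1$, put

$$k=\frac{w-w_Q}{1-e},\qquad r=\frac{\mathcal V^*(Q)}{|1-e|}.$$

Place $(k,r)$ in $\mathcal K^+$ if $e<1$ and in $\mathcal K^-$ if $e>1$. Then (14) becomes (13).

We verify the required properties for $e<1$; the case $e>1$ is symmetric. The kernel $k$ is continuous. It is convex on closed gaps, because $w$ is affine there and $w_Q$ is concave. If $0\notin\Sigma$, then $\mathcal V$ is nondecreasing and so $Q\ge0$. In that case $w_Q(u)\le eu$, while $w(u)=u$ near zero, and hence $k(u)\ge u$ near zero.

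For the bound, $w_Q\ge0$ gives $k\le w/(1-e)$. Applying (14) and Lemma 3 to $X=\lambda I_u$ gives $\lambda k(u)+r\ge-1-C\lambda w(u)$. Letting $\lambda\to\infty$ shows that $k\ge-Cw$. This proves (c).

Finally, let $\mathcal S$ be single-valued and satisfy (b). By (S1) and (S2), it is positively homogeneous and $\mathcal S(X^*+Y^*)=\mathcal S(X)+\mathcal S(Y)$. Define $k(u)=\mathcal S(I_u)-(1-u)$. The proof of Lemma 4.1 evaluates the statistic only at multiples of the $I_u$, so it shows that $k$ is continuous and $|k|\le Cw$.

If $X$ takes finitely many values, then $X^*=c+\sum_ic_iI_{u_i}$ with $c_i>0$, and therefore $\mathcal S(X)=\Lambda_k(X)$. For general $X$, choose simple $X_n\to X$ in $\mathcal X$. Lemma 4.2 gives $\Lambda_k(X_n)\to\Lambda_k(X)$, and (S4) gives $\mathcal S(X)=\Lambda_k(X)$. The remaining conditions on $k$, and their sufficiency, follow from Theorem 1 with $k^-=k^+=k$ and from Proposition 1. □

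## 5 Computation

### 5.1 Explicit regret measures

For $\mathcal S=\mathrm{AVaR}_\gamma$ with $\gamma\in\Sigma\cap(0,1)$, Lemma 2 reduces (10) to a scalar minimization:

$$\mathcal V(X)=\inf_{\delta\ge0}\Big\{\mathcal R(T_{\gamma,\delta}X)+\Big|\mathrm{AVaR}_\gamma(X)+\frac{\delta}{1-\gamma}\Big|\Big\},\qquad T_{\gamma,0}X:=X^*.$$

For spectral risk measures there is also a closed formula that extends (3). Fix $\gamma\in\operatorname{supp}\mu\cap(0,1)$. For $\beta\in(0,1)$, define

$$\theta(\beta)=\max\Big\{1,\frac{\gamma(1-\beta)}{\beta(1-\gamma)}\Big\},\qquad A_\beta(X)=\mathbb E[X]+\theta(\beta)\big(\mathrm{AVaR}_\beta(X)-\mathbb E[X]\big).$$

Let $\mathrm d\eta=\mathrm d\mu/\theta$ on $(0,1)$, and let $\ell\le1$ be the mass of $\eta$.

**Proposition 4** *For every $c>0$,*

$$\mathcal V(X)=(1-\ell)\mathbb E[X]+\int(A_\beta(X))_+\,\mathrm d\eta(\beta)+c\,(\mathrm{AVaR}_\gamma(X))_+\tag{15}$$

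*is a finite, nondecreasing, regular regret with risk $\mathcal R_\mu$ and statistic $\mathrm{AVaR}_\gamma$. If $\gamma=\min\operatorname{supp}\mu$, it equals (3) with $\nu=\mu+c\delta_\gamma$.*

*Proof* Each $A_\beta$ is convex, and $\mathcal R_\mu=(1-\ell)\mathbb E+\int A_\beta\,\mathrm d\eta$. We have $A_\beta\ge A_\gamma=\mathrm{AVaR}_\gamma$. For $\beta\ge\gamma$ this is clear. For $\beta<\gamma$ it holds because $(L_X(\beta)-(1-\beta)\mathbb E[X])/\beta$ is nonincreasing, by concavity. Moreover,

$$t+\mathcal V(X-t)=\mathcal R_\mu(X)+\int(t-A_\beta(X))_+\,\mathrm d\eta(\beta)+c\,(A_\gamma(X)-t)_+ .$$

Since $A_\beta(X)$ is continuous in $\beta$ and $\gamma\in\operatorname{supp}\eta$, the last two terms both vanish exactly when $t=A_\gamma(X)$. This proves (1).

The same identity gives $\mathcal R_\mu\le\mathcal V\le\mathcal R_\mu+(1+c)|A_\gamma|$, so the convex functional $\mathcal V$ is finite and continuous. Regularity follows as in Proposition 3, using Lemma 1 for the inequality $\mathcal V(X)\ge\mathcal V(\mathbb E[X])$.

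The sum of the first two terms in (15) is the supremum, over Borel sets $B\subseteq(0,1)$, of

$$\int_B\mathrm{AVaR}_\beta(X)\,\mathrm d\mu(\beta)+\big(1-\ell+\eta(B)-\mu(B)\big)\mathbb E[X].$$

The coefficient of $\mathbb E[X]$ is nonnegative because $\mu(B)-\eta(B)\le1-\ell$. Hence $\mathcal V$ is nondecreasing. If $\gamma=\min\operatorname{supp}\mu$, then $\theta=1$ on $\operatorname{supp}\mu$ and $\ell=1$, which gives the last claim. □

### 5.2 Quadrature and regression

Suppose $\mu$ is replaced by a quadrature rule with finitely many nodes and positive weights, as in [11, Sects. 5–6]. By Theorem 2, the single-valued attainable statistics in the general setting are then exactly the affine combinations of the mean and the AVaRs at the nodes. In particular, the approximate risk measure admits the statistic $\mathrm{AVaR}_\gamma$, $\gamma>0$, if and only if $\gamma$ is a node.

The additional quadrangles also matter for regression. Consider a linear model whose errors are i.i.d. and independent of the regressors. The slope is fitted by minimizing the deviation $\mathcal R_\mu-\mathbb E$ [19]. This deviation is Jaeckel's dispersion [10] with score function

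$$h(\beta)=\int_{[0,\beta]}(1-\alpha)^{-1}\,\mathrm d\mu(\alpha).$$

Under the regularity conditions of rank regression [9, Ch. 3], and for logistic errors, the asymptotic efficiency of the slope estimate is the squared correlation of $h(U)$ with $U$.

Every regret (3) with statistic $\mathrm{AVaR}_\gamma$ has $h=0$ on $[0,\gamma)$. Projecting $U$ onto the functions that are constant on this interval bounds the squared correlation by $1-\gamma^3$, which is $0.271$ at $\gamma=0.9$. In contrast, (15) with $\mathrm d\mu=2(1-\beta)\,\mathrm d\beta$ has the same statistic and $h(\beta)=2\beta$, so its squared correlation is one. This comparison concerns the model just described. In more general models, superquantile regression need not recover the conditional superquantile [12].

## 6 Conclusions

The support of a finite, law-invariant, regular risk measure determines which superquantiles, quantiles and trimmed means can serve as its statistic. Together with the closedness condition (S4), it determines all attainable L-statistics. For spectral risk measures we obtained every law-invariant statistic, with or without monotonicity of the regret.

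Three cases remain open here. For nonspectral risk measures, (S1)–(S4) are only shown to be sufficient when the statistic is not an L-statistic. For nonspectral risk measures and kernels that vanish more slowly than linearly at an endpoint, we have not reduced (S4) to a condition on the kernels. Finally, we have not treated risk measures that take the value $+\infty$.
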